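\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Large Caching Systems with a Fixed Catalogue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a loss model of a content delivery network with $n$ servers of bounded bandwidth, a fixed catalogue, Poisson requests at rates proportional to $n$, and exponential service times. Mukhopadhyay, Hegde and Lelarge proved that sending each request to a random available server is asymptotically optimal if the caches are filled greedily, or if each cache holds one content drawn in proportion to popularity. Their proof passes through a differential inclusion and an interchange of limits. We prove the theorem by counting the servers that store more than one content and computing the drift of one square. The argument works in the finite system at every load. It bounds the mean distance between the occupancy per server at time $t$ and its optimal value by $O(e^{-t}+n^{-1/2})$, from any initial state. Two separate short arguments reprove the factor $1/2$ guarantee of the greedy algorithm and extend stationary optimality to proportional-to-product replication with caches of any size.
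\end{abstract}

\section{Introduction}

A content delivery network keeps copies of popular files on many edge servers. Each server can store only a few files and serve only a few requests at once, and a request that finds no suitable server is lost to an expensive central one. The operator must therefore choose an allocation policy, which fills the caches, and a matching policy, which assigns requests to servers. Whatever the choice, the throughput is at most the smaller of the total demand and the total bandwidth.

The main theorem of Mukhopadhyay, Hegde and Lelarge~\cite[Theorem~4]{MHL} says that simple policies attain this bound when the number of servers grows and the catalogue stays fixed. The matching policy picks a random available server (RAS). The allocation policy is either a \texttt{greedy} algorithm or, for caches of size one, the proportional-to-product (\texttt{p2p}) rule of Tan and Massouli\'e~\cite{TM}. The proof in~\cite{MHL} first computes the limiting \texttt{greedy} allocation. It then follows the empirical distribution of server states, whose drift is discontinuous, and obtains a differential inclusion (DI) from a limit theorem of Gast and Gaujal~\cite{GG}. Finally it proves uniqueness for a projection of the DI, solves that projection, and passes to the limit in the stationary measures.

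In this paper we show that these steps can be omitted. Under either allocation, all but boundedly many servers store at most one content. The number of requests in service for a content is then pulled towards the smaller of its demand and its dedicated bandwidth, and the squared distance to this value satisfies a linear differential inequality. The only tool needed for the dynamics is the forward equation of a finite Markov chain. For a fixed catalogue, Poisson arrivals and exponential service times, our contributions are the following.

\begin{itemize}
\item We prove \cite[Theorem~4]{MHL}, for heterogeneous servers and all loads, from two elementary lemmas. Its fluid and stationary assertions follow from one inequality, which also gives the rate $O(n^{-1/2})$ (Theorem~\ref{thm:main}).

\item We give a short proof of the approximation guarantee \cite[Theorem~2]{MHL} for \texttt{greedy} (Theorem~\ref{thm:approx}).

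\item With a different test function, we show that the stationary throughput of RAS is within $O(n/\log n)$ of the maximum flow for every allocation. This removes the restriction on cache sizes from the stationary assertion for \texttt{p2p} (Theorem~\ref{thm:any}).
\end{itemize}

The last two results are not used in the proof of the first.

\paragraph*{Related Work}
The loss model and the \texttt{p2p} rule come from~\cite{TM}, where the rule is shown to be optimal for identical servers when ongoing requests may be repacked. That proof uses the product form and the asymptotic theory of loss networks~\cite{Kelly}. With caches of size one, repacking is irrelevant and the system splits into classical Erlang loss systems. The \texttt{greedy} allocation need not split in this way, and we know of no earlier proof of the whole theorem other than that of~\cite{MHL}. The observation that \texttt{greedy} leaves only boundedly many servers with several contents is due to~\cite[Appendix~C]{MHL}; we reprove it by a direct count.

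Applying a generator to a quadratic function is a standard way to bound moments. See Braverman, Dai and Feng~\cite[Appendix~A]{BDF} for Erlang models, and~\cite{WZS} for drift methods under compatibility constraints. Our point is that one such computation, suitably centered, also absorbs the shared servers and gives the whole theorem. The test function in Theorem~\ref{thm:any} is modeled on the entropy-like functions that Stolyar and Zhong~\cite{SZ} and Stolyar~\cite{Stolyar} use for random assignment, where logarithms of server counts act as dual variables. Asymptotic optimality of least-load routing, a more informed rule than RAS, goes back to Alanyali and Hajek~\cite{AH}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:algos} the allocations. Section~\ref{sec:dyn} contains the main theorem, Section~\ref{sec:further} the two further results, and Section~\ref{sec:conclusion} some closing remarks. Proofs not given in the text are in the appendices.

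\section{System model}
\label{sec:model}

We use the model and the scaling of~\cite{MHL}.

\subsection{Server and storage model}

There is a set $S$ of $n$ servers and a set $C$ of $m$ contents. Server $s$ has memory size $d_s\geq 1$ and bandwidth $U_s\in\{1,\ldots,U\}$. An \emph{allocation} $A$ gives each server $s$ a cache $K_s\subseteq C$ with $\abs{K_s}\leq d_s$, which never changes. The server can hold up to $U_s$ requests at a time, all for contents in $K_s$. The total bandwidth is $B=\sum_s U_s$.

\subsection{Service model}

Requests for the contents arrive as independent Poisson processes with rates $\lambda_c>0$. We write $\lambda=\sum_c\lambda_c$ and $\hat\lambda_c=\lambda_c/\lambda$. Service times are independent and exponential with mean one. A server is \emph{available} for $c$ if it stores $c$ and has unused bandwidth. The RAS policy sends a request for $c$ to a uniformly chosen server available for $c$, and blocks it if there is none.

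Given the allocation, the numbers of requests for each content at each server form a finite Markov chain. The empty state can be reached from every state, so the stationary distribution is unique. We denote stationary quantities by the time argument $t=\infty$. If $Q$ is the generator and $f$ is a function of the state, then $\frac{d}{dt}\E f=\E\, Qf$. Let $Y_c(t)$ be the number of requests for $c$ in service, and put
\[
Y(t)=\sum_c Y_c(t),\qquad y^{(n)}(t)=Y(t)/n .
\]

As $n$ grows, $m$ and $U$ stay fixed, while $\lambda_c=n\bar\lambda_c$ and $B=nb$ for constants $\bar\lambda_c$ and $b$. With $\bar\lambda=\sum_c\bar\lambda_c$, the load is $\rho=\bar\lambda/b$. We set
\[
y^*=\min(\bar\lambda,\bar\lambda/\rho)=\min(\lambda,B)/n .
\]

\section{Allocation algorithms}
\label{sec:algos}

\subsubsection{The \texttt{greedy} policy}
Each server starts with an empty cache and residual $U_s$, and each content with residual $\lambda_c$. A step selects a server $s$ with a free memory slot and a content $c$ so as to maximize the smaller of their two residuals. It stores $c$ at $s$ and subtracts this smaller amount from both residuals. The algorithm stops when no positive amount can be subtracted. Ties are broken arbitrarily.

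\subsubsection{The \texttt{p2p} policy}
Here $d_s\leq m$. Independently for each $s$, the cache $K_s$ is drawn among the sets $K$ of size $d_s$ with probability proportional to $\prod_{c\in K}\hat\lambda_c$. In particular, if $d_s=1$ then $s$ stores $c$ with probability $\hat\lambda_c$.

\medskip
For any allocation, let $B_c$ be the total bandwidth of the servers that store $c$ and nothing else. Let $R$ be the total bandwidth of the servers that store two or more contents. Define
\[
\mu_c=\min(\lambda_c,B_c),\qquad
\Delta=\min(\lambda,B)-\sum_c\mu_c\geq 0 .
\]
The next lemma, proved in Appendix~\ref{pf:alloc}, is all that Theorem~\ref{thm:main} needs to know about the two policies.

\begin{lemma}
\label{lem:alloc}
Under \texttt{greedy}, $R\leq mU$ and $\Delta\leq mU$. Under \texttt{p2p} with $d_s=1$ for all $s$, $R=0$ and $\E\Delta\leq\sqrt{mUB}$.
\end{lemma}

\section{Dynamics of the system: Asymptotic optimality}
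\label{sec:dyn}

\subsection{A bound for the finite system}

We use two facts about the matching of requests:
\begin{align}
&\text{a request for $c$ is accepted whenever } Y_c<B_c, \label{eq:acc}\\
&Y_c\leq B_c+R. \label{eq:cap}
\end{align}
The first holds because the servers storing only $c$ cannot all be full when $Y_c<B_c$. The second holds because any other server that stores $c$ is counted in $R$. Appendix~\ref{pf:drift} derives the following bound from these facts.

\begin{lemma}
\label{lem:drift}
For every fixed allocation, every initial distribution, every $c\in C$ and every $t\in[0,\infty]$,
\[
\E\,(Y_c(t)-\mu_c)^2\leq B^2e^{-2t}+\lambda R+\frac{\lambda+B}{2}.
\]
\end{lemma}

\subsection{Large system asymptotics}

Call a function $y$ a \emph{fluid limit} if, for some initial states and along some subsequence, $y^{(n)}(t)\to y(t)$ in probability for each finite $t$. Under \texttt{p2p}, probabilities include the choice of the allocation.

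\begin{theorem}
\label{thm:main}
Combine RAS with \texttt{greedy}, or with \texttt{p2p} where $d_s=1$ for all $s$. There is a constant $\kappa$, depending only on $m,U,\bar\lambda,b$, such that for all $n$, all initial states and all $t\in[0,\infty]$,
\begin{equation}
\E\,\abs{y^{(n)}(t)-y^*}\leq mb\,e^{-t}+\frac{\kappa}{\sqrt n}.
\label{eq:main}
\end{equation}
In particular, every fluid limit satisfies $\lim_{t\to\infty}y(t)=y^*$, the sequence $(y^{(n)}(\infty))_n$ is tight, and $y^{(n)}(\infty)\to y^*$ in probability.
\end{theorem}

\begin{proof}
We have $\abs{Y-ny^*}\leq\Delta+\sum_c\abs{Y_c-\mu_c}$. Apply Lemma~\ref{lem:drift} conditionally on the allocation, with $R\leq mU$ from Lemma~\ref{lem:alloc}. The Cauchy--Schwarz inequality gives
\[
\E\abs{Y(t)-ny^*}\leq \E\Delta+mBe^{-t}+m\sqrt{mU\lambda+\tfrac{\lambda+B}{2}}.
\]
The last term is a constant times $\sqrt n$, and $\E\Delta=O(\sqrt n)$ by Lemma~\ref{lem:alloc}. Dividing by $n$ proves~\eqref{eq:main}.

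Letting $n\to\infty$ at fixed $t$ gives $\abs{y(t)-y^*}\leq mbe^{-t}$ for every fluid limit. Taking $t=\infty$ gives convergence of $y^{(n)}(\infty)$ to $y^*$ in mean, hence convergence in probability and tightness.
\end{proof}

In~\cite{MHL} the function $y$ is described through the solutions of a DI, whose right-hand side is the convex hull of the limit points of the drift. We have not needed this description. For completeness, Appendix~\ref{pf:di} recalls it and checks that the same square gives $\abs{y(t)-y^*}\leq mbe^{-t}$ for every solution. It also explains why the convex hull must be used in place of the larger coordinatewise formula displayed in~\cite{MHL}.

\subsection{Asymptotic optimality}

In stationarity, acceptances and departures occur at the same rate. The blocking probability $P^{(n)}$ therefore satisfies $\lambda(1-P^{(n)})=\E Y(\infty)\leq B$, and so $P^{(n)}\geq(1-1/\rho)^+$ under any policy. For the policies of Theorem~\ref{thm:main}, inequality~\eqref{eq:main} gives
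\[
0\leq P^{(n)}-(1-1/\rho)^+\leq\frac{\kappa}{\bar\lambda\sqrt n}.
\]
An error of this order was observed numerically in~\cite{MHL}. The proof never uses the uniformity of the choice made by RAS. It applies to any rule that chooses an available server, whenever there is one, on the basis of the current state.

\section{Further results}
\label{sec:further}

A \emph{flow} on an allocation $A$ is an array $z_{sc}\geq0$ that vanishes for $c\notin K_s$ and satisfies $\sum_cz_{sc}\leq U_s$ and $\sum_sz_{sc}\leq\lambda_c$. Its value is $\sum_{s,c}z_{sc}$. Let $M(A)$ be the largest value of a flow on $A$. The static problem of~\cite{MHL} is to maximize $M(A)$ over allocations.

The amounts subtracted by \texttt{greedy} form a flow. The following guarantee is \cite[Theorem~2]{MHL}, where it is obtained by tracking a residual optimization problem through the steps of the algorithm. Our proof, in Appendix~\ref{pf:approx}, uses a single threshold.

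\begin{theorem}
\label{thm:approx}
The \texttt{greedy} flow has value at least $\frac12\max_AM(A)$.
\end{theorem}

Lemma~\ref{lem:drift} gives no concentration when $R$ is of order $n$. This happens under \texttt{p2p} with $d_s=2$, the case simulated in~\cite{MHL}. In Appendix~\ref{pf:any} we treat such allocations in stationarity, at a slower rate, by replacing the square with the logarithm of a factorial.

\begin{theorem}
\label{thm:any}
Under RAS, every fixed allocation $A$ satisfies
\begin{equation}
0\leq M(A)-\E Y(\infty)\leq\frac{(1+2^mU)\lambda+2^mB}{\log(1+B)}.
\label{eq:any}
\end{equation}
Under RAS and \texttt{p2p} with arbitrary memory sizes $1\leq d_s\leq m$, we have $\E\abs{y^{(n)}(\infty)-y^*}=O(1/\log n)$.
\end{theorem}

\section{Conclusions}
\label{sec:conclusion}

We derived the optimality theorem of~\cite{MHL} from a count of shared servers and one second-moment inequality. Because the inequality holds uniformly in time, no interchange of limits has to be justified. Our results on the dynamics assume exponential service times and a fixed catalogue. They do not address general service times or catalogues that grow in proportion to $n$. We also do not know the best rate in Theorem~\ref{thm:any}.

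\begin{thebibliography}{9}

\bibitem{MHL}
A.~Mukhopadhyay, N.~Hegde, and M.~Lelarge.
\newblock Optimal content replication and request matching in large caching systems.
\newblock In {\em Proc. IEEE INFOCOM}, 2018. arXiv:1801.02889.

\bibitem{TM}
B.~Tan and L.~Massouli\'e.
\newblock Optimal content placement for peer-to-peer video-on-demand systems.
\newblock {\em IEEE/ACM Transactions on Networking}, 21(2):566--579, 2013. arXiv:1004.4709.

\bibitem{GG}
N.~Gast and B.~Gaujal.
\newblock Mean field limit of non-smooth systems and differential inclusions.
\newblock {\em SIGMETRICS Perform. Eval. Rev.}, 38(2):30--32, 2010.

\bibitem{Kelly}
F.~P. Kelly.
\newblock Loss networks.
\newblock {\em Ann. Appl. Prob.}, 1(3):319--378, 1991.

\bibitem{BDF}
A.~Braverman, J.~G. Dai, and J.~Feng.
\newblock Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models.
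\newblock arXiv:1512.09364.

\bibitem{WZS}
W.~Weng, X.~Zhou, and R.~Srikant.
\newblock Optimal load balancing in bipartite graphs.
\newblock arXiv:2008.08830.

\bibitem{SZ}
A.~L. Stolyar and Y.~Zhong.
\newblock Asymptotic optimality of a greedy randomized algorithm in a large-scale service system with general packing constraints.
\newblock {\em Queueing Systems}, 79(2), 2015.

\bibitem{Stolyar}
A.~L. Stolyar.
\newblock Large-scale heterogeneous service systems with general packing constraints.
\newblock {\em Adv. Appl. Prob.}, 49(1), 2017. arXiv:1508.07512.

\bibitem{AH}
M.~Alanyali and B.~Hajek.
\newblock Analysis of simple algorithms for dynamic load balancing.
\newblock {\em Mathematics of Operations Research}, 22(4), 1997.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:alloc}}
\label{pf:alloc}

Consider \texttt{greedy}. Call a selected server \emph{exceptional} if its first selection leaves it with a positive residual. Such a step exhausts a content, so at most $m$ servers are exceptional. Every other selected server is exhausted in one step: it stores a single content $c$, and its whole bandwidth is subtracted from the residual of $c$. Hence $R\leq mU$, and the total bandwidth $G_c$ of the non-exceptional servers storing $c$ satisfies $G_c\leq\min(\lambda_c,B_c)=\mu_c$.

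When the algorithm stops, either every content is exhausted or every server has been selected. In the first case $\lambda\leq\sum_cG_c+mU$, and in the second $B\leq\sum_cG_c+mU$. Thus $\Delta\leq mU$.

Under \texttt{p2p} with unit caches, $R=0$. The variable $B_c$ is a sum of independent terms, with mean $B\hat\lambda_c$ and variance at most $\sum_sU_s^2\hat\lambda_c\leq UB\hat\lambda_c$. Since $\sum_c\min(\lambda_c,B\hat\lambda_c)=\min(\lambda,B)$,
\[
\E\Delta\leq\sum_c\E\abs{B_c-B\hat\lambda_c}\leq\sum_c\sqrt{UB\hat\lambda_c}\leq\sqrt{mUB}.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:drift}}
\label{pf:drift}

Put $D=Y_c-\mu_c$, and let $a\leq\lambda_c$ be the rate at which requests for $c$ are accepted in the current state. Then
\begin{equation}
D\,(a-\mu_c)\leq\lambda_cR .
\label{eq:cross}
\end{equation}
Indeed, if $D<0$, then $a=\lambda_c\geq\mu_c$ by~\eqref{eq:acc}, and the left side is at most zero. If $D\geq0$, the left side is at most $D(\lambda_c-\mu_c)$. This is zero when $\mu_c=\lambda_c$, and is at most $\lambda_cR$ by~\eqref{eq:cap} when $\mu_c=B_c$.

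Since $D$ increases by one at rate $a$ and decreases by one at rate $Y_c=D+\mu_c$,
\begin{align*}
Q(D^2)&=a(2D+1)+Y_c(1-2D)\\
&=-2D^2+2D(a-\mu_c)+a+Y_c\\
&\leq-2D^2+2\lambda R+\lambda+B .
\end{align*}
So $v(t)=\E D(t)^2$ satisfies $v'\leq-2v+2\lambda R+\lambda+B$. Also $v(0)\leq B^2$, because $Y_c$ and $\mu_c$ lie in $[0,B]$. Integrating gives the bound for finite $t$. In stationarity $v'=0$, which gives it for $t=\infty$. \qed

\section{Relation to the differential inclusion}
\label{pf:di}

We recall the DI of~\cite{MHL} for the policies of Theorem~\ref{thm:main}. Group the servers into classes $\ell$ by bandwidth $U_\ell$, memory size and cache. Let $\beta_\ell$ be the limiting fraction of servers in class $\ell$, along a subsequence if necessary. Discard the classes with $\beta_\ell=0$, and those with empty caches, which hold no requests. By Lemma~\ref{lem:alloc}, each remaining class stores one content. Let $\mathcal L_c$ be the set of classes storing $c$, and put $\theta_c=\sum_{\ell\in\mathcal L_c}\beta_\ell U_\ell$ and $\bar\mu_c=\min(\bar\lambda_c,\theta_c)$. The same lemma gives $\sum_c\bar\mu_c=y^*$.

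The coordinate $x_{\ell,r}$ is the fraction of class $\ell$ holding at least $r$ requests, so $1=x_{\ell,0}\geq\cdots\geq x_{\ell,U_\ell+1}=0$. For $\ell\in\mathcal L_c$ and $1\leq r\leq U_\ell$, its drift is
\[
h_{\ell,r}(x)=\frac{\bar\lambda_c\,(x_{\ell,r-1}-x_{\ell,r})}{\sum_{k\in\mathcal L_c}\beta_k(1-x_{k,U_k})}-r(x_{\ell,r}-x_{\ell,r+1}),
\]
with $0/0=0$. As in~\cite[Appendix~D]{MHL}, let $H(x)$ be the closed convex hull of the limit points of $h(x')$ as $x'\to x$. A solution is an absolutely continuous path with $\dot x\in H(x)$ almost everywhere. It defines $y=\sum_cy_c$, where
\[
y_c=\sum_{\ell\in\mathcal L_c}\beta_\ell\sum_{r=1}^{U_\ell}x_{\ell,r}\in[0,\theta_c].
\]

The same weighted sum of the $h_{\ell,r}$ telescopes to $\bar\lambda_c\mathbf 1(y_c<\theta_c)-y_c$. Every solution therefore has $\dot y_c=a-y_c$ almost everywhere, where $a\leq\bar\lambda_c$ with equality when $y_c<\theta_c$. For $D=y_c-\bar\mu_c$, the argument for~\eqref{eq:cross} applies with $R=0$, and
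\[
\tfrac{d}{dt}D^2=-2D^2+2D(a-\bar\mu_c)\leq-2D^2 .
\]
Hence $\abs{y(t)-y^*}\leq mbe^{-t}$. \qed

\emph{Remark.} Formula~(11) of~\cite{MHL} displays a product of intervals that can be larger than $H(x)$. In each coordinate of a full class, it allows any arrival term in $[0,\bar\lambda_c/\beta_\ell]$. This still gives $a\geq\bar\lambda_c$ when $y_c<\theta_c$. Our conclusion thus holds for the larger set too if $\theta_c\leq\bar\lambda_c$ for all $c$, since then $D\leq0$. That covers \texttt{greedy}, where $B_c\leq G_c+mU\leq\lambda_c+mU$, and \texttt{p2p} with $\rho\geq1$.

For \texttt{p2p} with $\rho<1$, the larger set can have solutions that accept more traffic than arrives. Take $m=1$, $\bar\lambda=1/2$, and two classes of equal size with bandwidths $1$ and $2$. The constant path $x_{1,1}=1$, $x_{2,1}=1/\sqrt2$, $x_{2,2}=1-1/\sqrt2$ is then a solution, with $y=1$ although $y^*=1/2$. It is not a fluid limit, by Theorem~\ref{thm:main}. The assertion about $y$ in~\cite{MHL} must therefore be read for fluid limits or for the convex hull, and we have proved both readings.

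\section{Proof of Theorem~\ref{thm:approx}}
\label{pf:approx}

Let $F$ be the value of the \texttt{greedy} flow, and let $f(s)$ and $f(c)$ be its totals at server $s$ and at content $c$. Let $r$ be the largest residual of a content at termination, so that $\lambda_c\leq f(c)+r$ for all $c$.

We claim that $f(s)\geq\min(U_s,d_sr)$. This is clear if $r=0$ or $f(s)=U_s$. Otherwise the algorithm can stop only if $s$ has used all $d_s$ slots. None of these $d_s$ steps exhausted $s$, and a content with residual at least $r$ was present at each of them. By the selection rule each step subtracted at least $r$, which proves the claim.

Now let $z$ be a flow on any allocation. For each $c$,
\[
\sum_sz_{sc}\leq f(c)+\sum_s\min(z_{sc},r).
\]
This is trivial if every $z_{sc}\leq r$, and otherwise the right side is at least $f(c)+r\geq\lambda_c$. For each $s$, at most $d_s$ of the $z_{sc}$ are positive, so $\sum_c\min(z_{sc},r)\leq\min(U_s,d_sr)\leq f(s)$. Summing the display over $c$ gives $\sum_{s,c}z_{sc}\leq2F$. \qed

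\section{Proof of Theorem~\ref{thm:any}}
\label{pf:any}

Write $M=M(A)$. In stationarity $\E Y_c$ equals the acceptance rate of $c$, which is at most $\lambda_c$. The mean numbers of requests for each content at each server therefore form a flow, and $\E Y(\infty)\leq M$.

For $K\subseteq C$, call the servers with cache exactly $K$ \emph{pool} $K$. Let $W_K$ be its total bandwidth and $I_K$ its unused bandwidth in the current state. Put $L=\log(1+B)$ and
\[
g_K=\log(1+I_K)\in[0,L],\qquad \Phi=\sum_K\log(I_K!).
\]
Departures from pool $K$ occur at rate $W_K-I_K$ and raise $\Phi$ by $g_K$. An arrival sent to pool $K$ lowers $\Phi$ by $\log I_K$.

Fix $c$ and let $J=\max_{K\ni c}I_K$. If $J\geq1$, at least $J/U$ servers are available for $c$, and at most $I_K$ of them lie in pool $K$. So RAS chooses pool $K$ with probability at most $UI_K/J$. Since $x\log(1/x)\leq1$, a request for $c$ lowers $\Phi$ on average by at least
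\[
\log J-\sum_{K\ni c,\ I_K>0}\frac{UI_K}{J}\log\frac J{I_K}\ \geq\ \max_{K\ni c}g_K-\gamma,
\]
where $\gamma=1+2^mU$. The right side is also a valid lower bound when $J=0$.

Take a maximum flow, and let $u_K\leq W_K$ be its total on pool $K$. Then $\sum_c\lambda_c\max_{K\ni c}g_K\geq\sum_Ku_Kg_K$. Also $I_K(L-g_K)\leq B$, by $\log x\leq x-1$. As $\sum_KI_K=B-Y$, we obtain
\begin{align*}
Q\Phi&\leq\sum_K(W_K-u_K)g_K-\sum_KI_Kg_K+\gamma\lambda\\
&\leq(B-M)L-(B-Y)L+2^mB+\gamma\lambda .
\end{align*}
The stationary mean of $Q\Phi$ is zero, and~\eqref{eq:any} follows.

Now consider \texttt{p2p}. For $T\subseteq C$, let $\hat\lambda(T)=\sum_{c\in T}\hat\lambda_c$, and let $V_T$ be the total bandwidth of the servers with $K_s\not\subseteq T$. The max-flow min-cut theorem gives
\[
M=\min_{T\subseteq C}\bigl(\lambda\hat\lambda(T)+V_T\bigr).
\]
We use the inequality $\mathbb P(K_s\subseteq T)\leq\hat\lambda(T)$, which is due to~\cite[proof of Theorem~1]{TM}. To verify it, let $e_d$ be the elementary symmetric polynomial of degree $d=d_s$. On nonnegative nonzero vectors, $e_d/e_1$ is nondecreasing in each variable, because its derivative has the sign of $e_{d-1}e_1-e_d\geq0$ evaluated at the other variables. For nonempty $T$, setting the $\hat\lambda_c$ outside $T$ to zero gives the inequality. The case $T=\emptyset$ is trivial.

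Each term in the minimum thus has mean at least $\lambda\hat\lambda(T)+B(1-\hat\lambda(T))\geq ny^*$, and variance at most $UB$. Hence $\E M\geq ny^*-2^m\sqrt{UB}$, and~\eqref{eq:any} yields $ny^*-\E Y(\infty)=O(n/\log n)$.

Finally, $Y(\infty)\leq B$. Moreover, as noted in~\cite{MHL}, $Y(\infty)$ is stochastically dominated by a Poisson variable of mean $\lambda$, since serving the blocked requests as well produces an $M/M/\infty$ queue. So $\E(Y(\infty)-ny^*)^+\leq\sqrt\lambda$. The identity $\abs x=2x^+-x$ now gives $\E\abs{Y(\infty)-ny^*}=O(n/\log n)$. \qed

\end{document}
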